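# A Short Proof of the Linear Program for Trust in Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who is indifferent between two readings of a message may choose the one that hurts the sender. How much does this cost a sender who can commit to a policy? We consider a source that is uniform on a finite alphabet, a sender with an arbitrary utility and as many signals as symbols, and a receiver who maximizes the probability of correct recovery. Deori and Kulkarni showed that the sender's worst case Stackelberg game value equals the optimal value of a linear program with *trust constraints*. We give a self-contained proof in a few lines, with no case analysis, posterior beliefs or estimates. Once the receiver's payoff is written as the trace of a product of stochastic matrices, one bound follows from associativity and the other from linearity. The policy we use is a known one, the robustification of Chen and Lin. What we simplify is the argument around it. We also obtain a short proof of the linear program for the *informativeness* of the sender in the same game.

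## 1. Introduction

Picture a tea merchant who publishes the rule by which she labels her lots, and a buyer who tries to infer the grade of a lot from its label. The merchant profits from passing one grade off as another. The buyer, however, takes a label at face value only as long as no other grade is more likely to have produced it. If the merchant mislabels as much as this allows, the buyer becomes indifferent and may decide against her. She has an easy remedy, which is to label a small random fraction of the lots honestly. Believing the labels was already optimal on the other lots, and it is the only optimal rule on the honest ones. It is therefore the only optimal rule overall.

Deori and Kulkarni [1] studied interactions of this kind. Their main theorem [1, Theorem 3.5] states that the supremum of the utilities the sender can guarantee, called the *Stackelberg game value* (SGV), is the optimal value of a linear program (LP). Their proof locates the receiver's ties and removes them by a construction with several cases. Our aim is to show that the merchant's reasoning, applied to whole strategies rather than to individual signals, makes this work unnecessary.

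### 1.1. Main findings

We work in the model of [1]. The source is finite and uniform, there are as many signals as symbols, and the receiver seeks correct recovery. Strategies $\pi$ of the sender and $\sigma$ of the receiver are then square stochastic matrices, and the receiver maximizes $\operatorname{tr}(\sigma\pi)$.

The trust constraints on a matrix say exactly that no further decoding can increase its trace (Lemma 3.1). This gives both halves of the main theorem, for every utility function (Theorem 3.2). We also recover the equality of the worst case and best case values (Corollary 3.3) and the LP for informativeness (Theorem 4.2). No result from [1] or from the persuasion literature is assumed.

### 1.2. Related work and organization

Bayesian persuasion was introduced by Kamenica and Gentzkow [2]. When ties are broken in the sender's favour, the revelation principle ([3], [2, Proposition 1]) reduces it to an LP over obedient recommendations; see [4]. The trust constraints are the obedience constraints of the present game, and our upper bound is the revelation argument in matrix form.

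Ties in a Stackelberg game are commonly broken by mixing in a strategy to which the desired response is the only best one [5, 6]. In persuasion, Lipnowski, Ravid and Shishkin [7] apply this idea to posterior beliefs and obtain general conditions under which tie-breaking does not affect the value.

The closest work is that of Chen and Lin [8]. Our policy (6) is their *robustification* [8, Definition 3.1]. Their Theorem 3.1, taken with exact best responses and combined with the revelation principle, already implies the main theorem of [1]. This is the simplest earlier route that we know of, and we compare with it in Section 3.2.2.

Section 2 sets up the game. Section 3 proves the main theorem, Section 4 treats informativeness, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Notation

Let $\mathcal X=\{1,\dots,q\}$. Let $\mathcal S$ be the set of nonnegative $q\times q$ matrices whose columns sum to one. The entry of $\mu\in\mathcal S$ in row $y$ and column $x$ is written $\mu(y|x)$. The set $\mathcal S$ is compact, convex and closed under products. The identity matrix $I$ is the only maximizer of the trace on $\mathcal S$, since it is the only member whose diagonal entries all equal one. The optimal value of a program is denoted by $\mathrm{OPT}$.

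### 2.2. Sender-receiver game

A symbol $x$ is drawn uniformly from $\mathcal X$. There are $q$ signals, which we also label by $\mathcal X$. The sender commits to $\pi\in\mathcal S$ and sends the signal $y$ with probability $\pi(y|x)$. The receiver, knowing $\pi$, chooses $\sigma\in\mathcal S$ and decodes $y$ as $\hat x$ with probability $\sigma(\hat x|y)$. Thus $x$ is recovered as $\hat x$ with probability

$$\sum_y\sigma(\hat x|y)\pi(y|x)=(\sigma\pi)(\hat x|x).$$

The sender then earns $\mathscr U(\hat x,x)$, where $\mathscr U:\mathcal X\times\mathcal X\to\mathbb R$. As in [1], we normalize $\mathscr U(x,x)=0$ and multiply expected payoffs by $q$. The payoffs of the receiver and the sender are, respectively,

$$\mathcal R(\pi,\sigma)=\operatorname{tr}(\sigma\pi),\qquad U(\pi,\sigma)=V(\sigma\pi),\tag{1}$$

where $V(\mu):=\sum_{x,\hat x}\mu(\hat x|x)\mathscr U(\hat x,x)$. Note that $V$ is linear and $V(I)=0$.

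The receiver's best response set is $\mathscr B(\pi):=\arg\max_{\sigma\in\mathcal S}\operatorname{tr}(\sigma\pi)$. The sender's worst case and best case utilities are

$$\underline U(\pi):=\min_{\sigma\in\mathscr B(\pi)}V(\sigma\pi),\qquad \overline U(\pi):=\max_{\sigma\in\mathscr B(\pi)}V(\sigma\pi).\tag{2}$$

**Definition 2.1.** The *Stackelberg game value* is $\mathscr U^*:=\sup_{\pi\in\mathcal S}\underline U(\pi)$. For $\varepsilon\ge0$, a strategy $\pi$ is an *$\varepsilon$-Stackelberg equilibrium strategy* ($\varepsilon$-SES) if $\underline U(\pi)\ge\mathscr U^*-\varepsilon$.

## 3. LP formulation for the SGV

We first express the trust constraints through the trace, and then prove the main theorem.

### 3.1. Trust constraints

Let $\mathcal T$ be the set of $\mu\in\mathcal S$ that satisfy the *trust constraints*

$$\mu(y|y)\ge\mu(y|x)\qquad\text{for all }x,y\in\mathcal X.\tag{3}$$

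This set is a polytope and contains $I$.

**Lemma 3.1.** *A matrix $\mu\in\mathcal S$ belongs to $\mathcal T$ if and only if $\operatorname{tr}(\tau\mu)\le\operatorname{tr}\mu$ for all $\tau\in\mathcal S$.*

*Proof.* The columns $\tau(\cdot|y)$ are arbitrary probability distributions, so

$$\max_{\tau\in\mathcal S}\operatorname{tr}(\tau\mu)=\max_{\tau\in\mathcal S}\sum_y\sum_x\tau(x|y)\mu(y|x)=\sum_y\max_x\mu(y|x).$$

The last sum is at most $\sum_y\mu(y|y)$ exactly when (3) holds. ∎

### 3.2. A linear program with trust constraints

The LP of [1] is

$$\mathbf P(\mathscr U):\qquad \max_\mu\ V(\mu)\quad\text{s.t.}\quad\mu\in\mathcal T.\tag{4}$$

**Theorem 3.2** ([1, Theorem 3.5]). *In the game of Section 2.2, $\mathscr U^*=\mathrm{OPT}(\mathbf P(\mathscr U))$ for every utility function $\mathscr U$.*

*Proof.* Let $\pi\in\mathcal S$ and $\sigma\in\mathscr B(\pi)$. For every $\tau\in\mathcal S$ the receiver could have played $\tau\sigma$, so $\operatorname{tr}(\tau\sigma\pi)\le\operatorname{tr}(\sigma\pi)$. By Lemma 3.1,

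$$\sigma\in\mathscr B(\pi)\ \Longrightarrow\ \sigma\pi\in\mathcal T.\tag{5}$$

Hence $\mathscr U^*\le\mathrm{OPT}(\mathbf P(\mathscr U))$.

Conversely, let $\mu\in\mathcal T$ and $0<t\le1$, and put

$$\mu_t:=(1-t)\mu+tI\in\mathcal S.\tag{6}$$

If the sender plays $\mu_t$, the receiver's payoff is

$$\operatorname{tr}(\sigma\mu_t)=(1-t)\operatorname{tr}(\sigma\mu)+t\operatorname{tr}\sigma.$$

The choice $\sigma=I$ maximizes the first term by Lemma 3.1, and it is the only maximizer of the second. Therefore

$$\mathscr B(\mu_t)=\{I\}\qquad\text{and}\qquad\underline U(\mu_t)=V(\mu_t)=(1-t)V(\mu).\tag{7}$$

Letting $t\to0$ gives $\mathscr U^*\ge V(\mu)$ for every $\mu\in\mathcal T$. ∎

The normalization of $\mathscr U$ is inessential. Without it, (7) gains the term $tV(I)$, which vanishes in the limit. The proof also yields [1, Corollary 3.6], with an exact error term.

**Corollary 3.3.** *Let $\mu$ be an optimal solution of $\mathbf P(\mathscr U)$.*

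1. *For $0<t\le1$, the strategy $\mu_t$ is a $t\mathscr U^*$-SES. As $t\to0$ it converges to $\mu$, to which $I$ is a deterministic best response.*
2. *$\max_{\pi\in\mathcal S}\overline U(\pi)=\overline U(\mu)=\mathscr U^*$.*

*Proof.* Part 1 follows from (7) and Lemma 3.1, since $V(\mu)=\mathscr U^*$. For part 2, (5) gives $\overline U(\pi)\le\mathscr U^*$ for every $\pi$, and $I\in\mathscr B(\mu)$ gives $\overline U(\mu)\ge V(\mu)=\mathscr U^*$. ∎

#### 3.2.1. An illustrative example

The limit $t\to0$ is needed because the SGV may not be attained. This is shown in [1, Example 3.1] by enumerating the sender's strategies. The trace gives a direct argument for the same example.

*Example 3.1.* Let $q=2$, $\mathscr U(1,2)=1$ and $\mathscr U(2,1)=-1$. Then $V(\mu)=\mu(1|2)-\mu(2|1)\le1$ on $\mathcal S$, with equality only at

$$\mu^*=\begin{bmatrix}1&1\\0&0\end{bmatrix}\in\mathcal T.$$

Thus $\mathscr U^*=1$. Suppose that $\underline U(\pi)=1$ for some $\pi$. Every best response $\sigma$ then satisfies $\sigma\pi=\mu^*$, so the receiver's optimal payoff is $\operatorname{tr}\mu^*=1$. Decoding every signal as $2$ also pays the receiver $1$, and is therefore a best response. It pays the sender $-1$, a contradiction. □

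#### 3.2.2. Comparison with earlier proofs

The table shows how each proof carries out the four steps of the argument.

| Step | Deori and Kulkarni [1, Lemmas 3.1, 3.4] | Chen and Lin [8, Lemmas 3.3, 3.5], with [2] | Here, after Lemma 3.1 |
|---|---|---|---|
| Upper bound | Supports of best responses | Revelation principle, then Bayes' rule to reach (3) | $(\tau\sigma)\pi=\tau(\sigma\pi)$ |
| Perturbed policy | Built from the tight constraints, over four classes of symbols | The mixture (6) | The mixture (6) |
| Unique best response | Checked over three classes of signals | Bound on the posterior advantage of each recommendation | Linearity of the trace |
| Sender's utility | Continuity | Total variation bound | The identity (7) |

The main saving over [1] is in the lower bound, as the upper bound there is already short. The saving over [8] is smaller, and lies in the verification rather than the construction. The estimates in [8] also cover receivers who respond only approximately, which we do not consider.

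Both earlier proofs examine the receiver's choice at each signal, whereas the proof of Theorem 3.2 does not. It remains valid word for word if both players are restricted to a compact convex subset of $\mathcal S$ that contains $I$ and is closed under products, provided $\mathcal T$ is defined within that subset by the condition of Lemma 3.1. The doubly stochastic matrices are such a subset, and there the receiver cannot optimize signal by signal.

## 4. Informativeness of the sender

The second LP of [1] measures how much the receiver learns near equilibrium. Call $\{(\pi_k,\sigma_k)\}_{k\ge1}$ an *equilibrium sequence* if $\sigma_k\in\mathscr B(\pi_k)$ for all $k$ and $\underline U(\pi_k)\to\mathscr U^*$. The second condition says that $\pi_k$ is an $\varepsilon_k$-SES with $\varepsilon_k\to0$.

**Definition 4.1** ([1]). The *informativeness* $\mathfrak I(\mathscr U)$ is the infimum of $\liminf_k\mathcal R(\pi_k,\sigma_k)$ over all equilibrium sequences.

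Let $O^*$ be the polytope of optimal solutions of $\mathbf P(\mathscr U)$.

**Lemma 4.1.** *Every accumulation point $(\pi,\sigma)$ of an equilibrium sequence satisfies $\sigma\in\mathscr B(\pi)$ and $\sigma\pi\in O^*$.*

*Proof.* Pass to a subsequence converging to $(\pi,\sigma)$. For each $\tau\in\mathcal S$, the inequality $\operatorname{tr}(\tau\pi_k)\le\operatorname{tr}(\sigma_k\pi_k)$ persists in the limit. Hence $\sigma\in\mathscr B(\pi)$, and $\sigma\pi\in\mathcal T$ by (5). Moreover,

$$V(\sigma\pi)=\lim_kV(\sigma_k\pi_k)\ge\lim_k\underline U(\pi_k)=\mathscr U^*,$$

so $\sigma\pi$ is optimal by Theorem 3.2. ∎

**Theorem 4.2** ([1, Theorem 4.4]). *In the game of Section 2.2, $\mathfrak I(\mathscr U)=\min_{\mu\in O^*}\operatorname{tr}\mu$ for every utility function $\mathscr U$.*

*Proof.* Take any equilibrium sequence. By compactness of $\mathcal S\times\mathcal S$, we have $\liminf_k\operatorname{tr}(\sigma_k\pi_k)=\operatorname{tr}(\sigma\pi)$ for some accumulation point $(\pi,\sigma)$. By Lemma 4.1, this is at least the stated minimum.

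Conversely, let $\mu\in O^*$. By (7), $\{(\mu_{1/k},I)\}_{k\ge1}$ is an equilibrium sequence, and $\mathcal R(\mu_{1/k},I)=\operatorname{tr}\mu_{1/k}\to\operatorname{tr}\mu$. ∎

## 5. Conclusion

The LP characterization of the SGV in the game of Deori and Kulkarni rests on two facts. An optimal decoding cannot be improved by decoding again, so every best response produces an outcome that satisfies the trust constraints. A policy that satisfies them has a unique best response once any positive amount of honesty is mixed in. The same two facts, together with compactness, characterize the informativeness of the sender.

## References

[1] R. Deori and A. A. Kulkarni. Informativeness and trust in Bayesian persuasion. arXiv:2408.13822, 2024.

[2] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

[3] R. B. Myerson. Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics*, 10(1):67–81, 1982.

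[4] S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. In *Proceedings of the 48th ACM Symposium on Theory of Computing*, 2016.

[5] B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 69(2):446–457, 2010.

[6] J. Gan, M. Han, J. Wu and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.

[7] E. Lipnowski, D. Ravid and D. Shishkin. Perfect Bayesian persuasion. arXiv:2402.06765, 2024.

[8] Y. Chen and T. Lin. Persuading a behavioral agent: Approximately best responding and learning. arXiv:2302.03719, 2023.
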